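# Random-design regression under arbitrary errors

Claude

*Autonomous unpublished manuscript*

We consider nonparametric regression on $[0,1]^d$ with independent design points, whose density is known and bounded away from zero and infinity, and with an additive error vector that is independent of the design but otherwise arbitrary. The regression function has Hölder smoothness $s$ and is estimated uniformly, up to an additive constant. Let $\kappa(t)$ be $t^2$ times the total Fisher information of the error vector after normal noise of variance $t^2$ is added to each coordinate. Up to logarithmic factors, accuracy $t$ is attainable if $\kappa(t)$ exceeds $t^{-d/s}$ for the least favourable component of the error model. This condition is also necessary for procedures that tolerate a misspecification of the regression function of nearly order $t$, and an example shows that this proviso cannot be omitted. Neither result requires stationarity, mixing, moments or a density, and the error law may be unknown within any family. The accuracy is attained by a confidence band, obtained non-constructively, whose coverage holds under every error law.

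*Keywords:* confidence bands; dependent errors; Fisher information; long-range dependence; minimax rates; random-design regression; smoothing dichotomy

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random vectors with a common density $f$ on $[0,1]^d$, and let $\epsilon=(\epsilon_1,\dots,\epsilon_n)$ be independent of them. We observe the $X_i$ and

$$Y_i=g(X_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $g$ has Hölder smoothness $s>0$. The question is how the attainable accuracy depends on the law of $\epsilon$ when this law is unrestricted.

Csörgő and Mielniczuk (1999) found a smoothing dichotomy for errors subordinated to a long-range dependent Gaussian sequence. In the model (1.1), the error of a kernel estimator is asymptotically one common random variable at all points if the bandwidth is large, and white noise if it is small. They argued that a random design should outperform the equispaced design studied by Hall and Hart (1990), and conjectured similar behaviour for other errors and other smoothing methods. Extensions are given by Csörgő and Mielniczuk (2000) and Mielniczuk and Wu (2004).

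Efromovich (1999), Yang (2001) and Kulik and Raimondo (2009) showed that long memory in (1.1) affects only the level of $g$. The shape, meaning $g$ modulo constants, can be estimated at the classical rate $n^{-s/(2s+d)}$, and this is optimal for normal errors under conditions on their covariances. Recent work on dependent normal errors includes Caron Parte *et al.* (2026). For independent errors with irregular densities, faster rates are possible (Hall and Van Keilegom 2009; Jirak *et al.* 2014; Baraud *et al.* 2017).

We give one criterion for all error laws. If $\epsilon$ has law $Q$ and $N$ is an independent standard normal vector in $\mathbb R^n$, put

$$\kappa(Q,t)=E\,|E(N\mid \epsilon+tN)|^2=n-t^{-2}E\,|\epsilon-E(\epsilon\mid\epsilon+tN)|^2,\qquad t>0. \tag{1.2}$$

This number lies in $[0,n]$ and equals $t^2$ times the trace of the Fisher information matrix of $\epsilon+tN$ (Brown 1971). For normal errors whose covariance matrix has eigenvalues $\lambda_j$, it is $\sum_j t^2/(t^2+\lambda_j)$. It may be read as the number of directions in which $\epsilon$ is confined to a range of order $t$. A Hölder function has about $t^{-d/s}$ free parameters at resolution $t$, and the threshold turns out to be

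$$\kappa(Q,t)\approx t^{-d/s}. \tag{1.3}$$

Theorem 1 shows that above this threshold the shape of $g$ can be recovered uniformly within $t$, by a confidence band that remains valid if the error model is wrong. Theorem 2 is the converse for procedures that are stable under small misspecifications of $g$. Theorem 3 deduces the optimal exponent of such procedures for every sequence of error models and all but countably many $s$. Theorem 2* is a converse without misspecification, under an additional bound on $\kappa$ at finer scales.

The proof rests on the fact that a local ambiguity has global consequences. Suppose that two explanations $(g,\epsilon)$ and $(g',\epsilon')$ fit the same data, that each is nearly independent of the design, and that $g-g'$ varies on a small region $B$. The values of $g-g'$ at the design points act as extra noise, and this can go unnoticed only if the observations concerned have almost no Fisher information. The same reasoning applies to $B\cup B'$ for every other small region $B'$. Summing over $B'$ bounds $\kappa$ by the number of regions, up to logarithms.

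Several ingredients have earlier counterparts. Least Fisher information over a convex family goes back to Huber (1964). Smoothed Fisher information appears for independent errors in Donoho and Montanari (2016) and Gupta *et al.* (2022). The second expression in (1.2) underlies the MMSE dimension of Wu and Verdú (2011), and (1.3) resembles the link between denoising and compressed sensing in Donoho *et al.* (2013). We use information bounds in the spirit of Yang and Barron (1999), and coordinatewise replacement as in Korada and Montanari (2011). That small entropy growth under convolution forces a measure to be flat is a theme of Hochman (2014).

We do not treat errors that depend on the design, which Csörgő and Mielniczuk (1999) allow, and we do not determine the optimal rate for the level. Our procedure comes from a minimax theorem, and no efficient algorithm is claimed.

## 2. Results and discussion

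Put $\gamma=d/s$. Let $\mathcal G$ consist of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by 1, those of the highest order being Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant 1. For $\sigma\ge0$, let $\mathcal G_\sigma$ consist of the Borel functions within uniform distance $\sigma$ of a member of $\mathcal G$. The loss is measured by

$$\|\phi\|_*=\inf_{c\in\mathbb R}\sup_x|\phi(x)-c|.$$

Estimators may be randomized. The following conditions are assumed throughout.

- $\mathbb C_1$: the design density $f$ is known and is bounded away from zero and infinity on $[0,1]^d$.
- $\mathbb C_2$: the vector $\epsilon$ is independent of $X=(X_1,\dots,X_n)$.

In this section and in Section 4, the positive constants $c$, $C$ and $n_0$ depend only on $s$, $d$ and the bounds in $\mathbb C_1$.

An *error model* is any non-empty family $\mathcal P$ of probability laws on $\mathbb R^n$. For $0<\eta<1$, let $\mathcal P^\eta$ be the set of laws $Q$ such that $\eta Q\le P$ for some finite mixture $P$ of members of $\mathcal P$. Mixtures account for ignorance of the law. Components account for unfavourable events of probability at least $\eta$.

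Given $\sigma$, call $Q$ *informative at* $t>0$ if

$$\sigma\log^3n\le t\le1\qquad\text{and}\qquad\kappa(Q,t)\ge t^{-\gamma}(\log n)^{5+3\gamma}. \tag{2.1}$$

**Theorem 1.** *Let $n\ge n_0$ and $\sigma\ge0$. Consider any list of at most $n$ triples $(\mathcal P_k,\eta_k,\delta_k)$ such that every $Q\in\mathcal P_k^{\eta_k}$ is informative at some $t\le\delta_k$, which may depend on $Q$. Then there are an estimator $\hat g$ and a statistic $\hat\delta\in(0,\infty]$ such that, for all $g\in\mathcal G_\sigma$,*

$$P\{\|\hat g-g\|_*>\hat\delta\}\le 1/n\qquad\text{under every error law}, \tag{2.2}$$

*and, for each $k$,*

$$P\{\hat\delta>\delta_k\}\le\eta_k+1/n\qquad\text{under every error law in }\mathcal P_k. \tag{2.3}$$

The lower bound is the classical rate with $\kappa(Q,t)/t^2$ as the sample size.

**Theorem 2.** *Let $n\ge n_0$, $t>0$ and $\sigma=t\log n$, and let the errors have any law $Q$. For every estimator $\hat g$ there is a $g\in\mathcal G_\sigma$ such that*

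$$P\Big\{\|\hat g-g\|_*\ge c\min\big[1,\{\kappa(Q,t)/t^2\}^{-s/(2s+d)}\big]-\sigma\Big\}\ge\frac13. \tag{2.4}$$

*If $Q\in\mathcal P^\eta$, the same event has probability at least $\eta/3$ under some law in $\mathcal P$.*

To see that the two results match, let $\mathcal P_n$ be any sequence of error models. Call $\beta>0$ *stably attainable* if, for each $\eta$ and all large $n$, there are a positive $\delta\le n^{-\beta}$ and an estimator such that $P\{\|\hat g-g\|_*>\delta\}\le\eta$ for all laws in $\mathcal P_n$ and all $g\in\mathcal G_{\delta/\log^3n}$. Thus the estimator must withstand departures from smoothness that are negligible compared with its own accuracy. Let $\beta^*$ be the supremum of these $\beta$.

For $y>0$, let $b(y)$ be the supremum of the $\beta>0$ such that, for each $\eta$ and all large $n$,

$$\inf_{Q\in\mathcal P_n^\eta}\kappa(Q,t)\ge t^{-y}\qquad\text{for some }t\le n^{-\beta}.$$

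Empty suprema are zero. The function $b$ is non-increasing and depends only on the error models.

**Theorem 3.** *For every sequence of error models, $b(\gamma+)\le\beta^*\le b(\gamma-)$. In particular, $\beta^*=b(d/s)$ for all but at most countably many $s$.*

Stability is not needed when the errors carry no additional information at finer scales.

**Theorem 2\*.** *Let $n\ge n_0$ and $n^{-1/\gamma}\le t\le1$. Suppose that the error law $Q$ has finite second moments and that $\kappa(Q,y)\le t^{-\gamma}$ for all $0<y\le t$. For every estimator $\hat g$ there is a $g\in\mathcal G$ such that*

$$P\{\|\hat g-g\|_*\ge t(\log n)^{-4-2/\gamma}\}\ge1/2.$$

The list in Theorem 1 may grow with $n$. Hence a single procedure adapts to any countable collection of error processes, and (2.2) protects it against all other errors, including deterministic ones. If $\mathcal P$ consists of the point masses on a set $T\subset\mathbb R^n$, then $\mathcal P^\eta$ consists of all finitely supported laws on $T$. By (1.2), the criterion is then a statement about the largest Bayes risk for recovering a vector of $T$ in white noise.

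The level can be added. The estimator $\tilde g=\hat g+n^{-1}\sum_i\{Y_i-\hat g(X_i)\}$ satisfies

$$\sup_x\Big|\tilde g(x)-g(x)-\frac1n\sum_{i=1}^n\epsilon_i\Big|\le2\|\hat g-g\|_*. \tag{2.5}$$

This is a form of the smoothing dichotomy for arbitrary errors. The sample mean of the errors is the completely dependent term, and (1.3) governs the term that replaces the white noise.

## 3. Long-range dependent and other errors: a comparative discussion

In the first three examples $\sigma=0$, $\eta$ is fixed, and rates are stated up to logarithmic factors. Constants may depend on the example. Since conditional expectation is a projection, every vector field $F$ with $F(\epsilon+tN)$ square integrable gives

$$\kappa(Q,t)\ge E\{2N\cdot F(\epsilon+tN)-|F(\epsilon+tN)|^2\}. \tag{3.1}$$

We write $h$ for differential entropy and use the standard facts recalled at the start of Section 4. In particular, $\kappa$ is convex in $Q$, $\kappa(Q,t)/t^2$ is non-increasing, and $h(\epsilon+tN)$ has derivative $\kappa(Q,t)/t$.

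*Bounded second moments.* Let $\mathcal P$ contain all laws with $E|\epsilon|^2\le n$. A linear $F$ in (3.1) gives $\kappa(Q,t)\ge nt^2/(\eta^{-1}+t^2)$ on $\mathcal P^\eta$, and hence the rate $n^{-s/(2s+d)}$. For stationary normal errors with spectral density bounded away from zero, $\kappa\le Cnt^2$, so that this rate is optimal by Theorem 2*. This is the familiar situation.

*Hermite rank two.* Let $\{Z_i\}$ be a stationary standard Gaussian sequence whose covariances tend to zero, however slowly. Put $\zeta=(Z_1^2,\dots,Z_n^2)$ and $\epsilon=A^{-1}(\zeta-\mathbf 1)$, where $A$ is a known lower triangular matrix with unit diagonal and operator norm at most 2. The choice $A=I$ gives the basic errors of Hermite rank two. A truncated fractional difference filter of order in $(0,1)$ gives non-Gaussian moving averages with long memory. Let $\mathcal P$ consist of the law $P$ of $\epsilon$.

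Take $F(y)=-\lambda A^{\mathsf T}\exp\{-(Ay+\mathbf 1)/t\}$, with the exponential acting coordinatewise. The rows of $A$ have lengths in $[1,2]$, so (3.1) with a small constant $\lambda$ yields

$$\kappa(Q,t)\ge cE_Q\sum_ie^{-\zeta_i/t},\qquad Q\in\mathcal P^\eta.$$

If $t\to0$ and $nt^{1/2}\to\infty$, Chebyshev's inequality shows that, with probability tending to one, at least $cnt^{1/2}$ of the $\zeta_i$ are below $t$. Thus $\kappa(Q,t)\ge cnt^{1/2}$ on $\mathcal P^\eta$, and the rate

$$n^{-2s/(s+2d)}$$

is attainable.

It is optimal if the spectral density of $\{Z_i\}$ is bounded away from zero. In that case $Z_i=Z_i'+\varsigma\xi_i$, with $\varsigma>0$ and an independent standard normal white noise $\{\xi_i\}$. Given $\{Z_i'\}$, the $\zeta_i$ are independent. A smooth cut-off on $[t,2t]$ splits each conditional density into a part of mass $O(t^{1/2})$ and a part with Fisher information $O\{\int_t^\infty(y^{-5/2}+y^{-3/2})\,dy\}$. Convexity gives $\kappa(\mathcal L(\zeta),t)\le Cnt^{1/2}$. Consequently

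$$\kappa(P,t)\le2\{h(\zeta+tAN)-h(\zeta)\}\le2\{h(\zeta+2tN)-h(\zeta)\}\le Cnt^{1/2},$$

and Theorem 2* applies.

*Deterministic dynamics.* Let $\epsilon_{i+1}=S(\epsilon_i)$, with arbitrary $\epsilon_1\in[0,1]$. The map $S$ is unknown within a class of uniformly Lipschitz self-maps of $[0,1]$ that has a uniform $n^{-s/d}$-net of at most $e^n$ elements. For $t\ge n^{-s/d}$, the orbit rounded to multiples of $t$ has at most $e^{Cn}$ possible values: given a net element, each rounded value leaves boundedly many choices for the next. Hence $h(\epsilon+tN)\le n\log t+Cn$ under every law $Q$ on such orbits, while $h(\epsilon+\lambda tN)\ge n\log(\lambda t)$. The difference of these entropies is at most $\lambda^2\kappa(Q,t)/2$, so a large constant $\lambda$ gives $\kappa(Q,t)\ge cn$. The optimal rate is therefore $n^{-s/d}$, as for error-free data.

*The need for stability.* Let $d=s=1$, $f=1$ and $\omega=n^{-1.1}$, and start with independent standard normal errors. Write the first $\lfloor n^{0.85}\rfloor$ of them, truncated at $\pm n$ and rounded to precision $1/n$, as $O(n^{0.85}\log n)$ bits. To each bit assign a separate group of $\lfloor n^{0.14}\rfloor$ further errors, and round these to $\omega\mathbb Z$ or to $\omega(\mathbb Z+\tfrac12)$ according to the bit. Round a reference group of $\lfloor n/2\rfloor$ other errors to $\omega\mathbb Z$.

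No error has moved by more than $\omega$. For the resulting law $P$, Lemma 1(ii) below gives

$$\kappa(P,t)\le4\{h(\epsilon+tN)-h(\epsilon+2^{-1/2}tN)\}\le nt^2+Cn^{-0.1}/t.$$

For large $n$ this is below $1/t$ at every $t\le n^{-1/3}/2$.

However, with probability tending to one, the $\omega/5$-neighbourhood of the reference design points has measure at least $cn^{-0.1}$, and so contains a design point from every group. For $g\in\mathcal G$, the corresponding differences of responses, taken modulo $\omega$, reveal all the bits. Then $g$ is known within $1/n$ at $\lfloor n^{0.85}\rfloor$ uniform points, and hence within $n^{-0.8}$ everywhere. So the conclusion of Theorem 3 fails if no misspecification is allowed.

## 4. Proofs

Throughout, $n$ is large, $\theta=1/\log n$, $M=\lceil\log_2n\rceil$, and $\mu$ is the design law. We write $\phi(X)$ for the vector with coordinates $\phi(X_i)$, and $\mathrm{KL}$ for relative entropy. The letter $N$ denotes a standard normal vector independent of everything else.

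For a square-integrable $V\in\mathbb R^k$, $k\le n$, and a random element $Z$, put $V[a]=V+a^{1/2}N$ and

$$J_{V|Z}(a)=\frac1a\sum_{i=1}^kE\{E(N_i\mid V[a],Z)^2\}.$$

The $i$th term, including the factor $1/a$, is the mean Fisher information of the conditional density of the $i$th coordinate of $V[a]$, given $Z$ and the other coordinates. It is at most $1/a$, does not decrease when $Z$ is enlarged, and does not increase when independent noise is added to $V$. De Bruijn's identity (Stam 1959) states that $h(V[a]\mid Z)$ has derivative $J_{V|Z}(a)/2$. In particular,

$$J_{V|Z}(a+1)\le2\{h(V[a+1]\mid Z)-h(V[a]\mid Z)\}\le J_{V|Z}(a). \tag{4.1}$$

**Lemma 1.** (i) *If $Z'$ takes at most $L$ values, then $J_{V|Z,Z'}(a+1)\le J_{V|Z}(a)+2\log L$.*

(ii) *If $|V-V'|\le\rho$, then $|h(V[a]\mid Z)-h(V'[a]\mid Z)|\le2\rho(k/a)^{1/2}$.*

(iii) *Let $k=1$, let $p$ be the density of $V[2]$, and let $\psi=p^{1/2}$. Then $\chi^2(p(\cdot-z)\,\|\,p)\le3z^2J_V(1)$ for $|z|\le1$, and $\|\psi''\|_2^2\le J_V(1)/4$.*

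**Proof.** Part (i) follows from (4.1), since conditioning on $Z'$ lowers an entropy by at most $\log L$.

For (ii) we may omit $Z$ and, by subdividing the segment from $V$ to $V'$, assume that $\rho^2\le a$. Let $p$ be the density of $V[a]$, put $F=-\nabla\log p$, and define

$$\Psi(v,z)=\int_0^1E\{z\cdot F(v+yz+a^{1/2}N)\}\,dy.$$

A normal change of measure and the Cauchy–Schwarz inequality give

$$|\Psi(v,z)|\le2|z|\,\{E|F(v+a^{1/2}N)|^2\}^{1/2},\qquad|z|^2\le a. \tag{4.2}$$

Now $h(V'[a])\le-E\log p(V'[a])=h(V[a])+E\Psi(V,V'-V)$. Apply (4.2), and then exchange $V$ and $V'$.

For (iii), write $V[2]=V[1]+N'$ and let $S$ be the score of $V[1]$, which is independent of $N'$. Then

$$\frac{p'(y-w)}{p(y)}=E(Se^{wN'-w^2/2}\mid V[2]=y),\qquad\frac{p''(y)}{p(y)}=-E(SN'\mid V[2]=y).$$

The squared $L^2(p)$-norms are at most $e^{w^2}J_V(1)$ and $J_V(1)$. Integrating over $w$ between $0$ and $z$ proves the first claim. Integration by parts gives $\|\psi''\|_2^2=\frac14\int p''^2/p-\frac5{48}\int p'^4/p^3$, which proves the second. $\square$

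For the next three lemmas, fix a probability measure $\nu$ on $[0,1]^d$. The points $X=(X_1,\dots,X_k)$ need not be independent. Their departure from independent sampling is measured by

$$D(X\mid Z)=E\,\mathrm{KL}(\mathcal L(X\mid Z)\,\|\,\nu^k),$$

which does not decrease when $Z$ is enlarged. We use three definitions.

- A *remainder* is a random function $r$ with finitely many realizations and with values in $n^{-1}\mathbb Z$, such that $|r|\le\theta^2$ and $|\int r\,d\nu|\le2/n$. It may depend on $V$ in any way.
- A *label* $\ell$ is either the identity map of $[0,1]^d$ or a measurable map with finitely many values.
- A *fluctuation* for $\ell$ is a non-random function $u$ with $|u|\le\theta$ whose conditional $\nu$-mean given $\ell$ is zero. We put $v=\int u^2\,d\nu$.

For $k=1$, let $H(U;\ell)$ be the entropy of $(U,\ell(X))$ relative to the product of Lebesgue measure and $\nu\ell^{-1}$, that is, minus the expected logarithm of its density.

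**Lemma 2.** *Let $k=1$, let $r$ be a remainder, and put*

$$\varepsilon=D(X\mid V,r)+\theta^4I+1/n,\qquad I=\int J_{V|r(x)}(1)\,\nu(dx).$$

*For every label $\ell$ and every fluctuation $u$ for $\ell$,*

$$|H(V[2]+r(X);\ell)-h(V[2])|\le C\varepsilon, \tag{4.3}$$

$$H(V[2]+r(X)+u(X);\ell)\ge h(V[2+v/4])-C\varepsilon. \tag{4.4}$$

It matters later that $I$ involves conditioning on only one value of $r$ at a time.

**Proof.** Let $W=V[2]$ have density $p$, write $D=D(X\mid V,r)$, and note that $J_V(2)\le J_V(1)\le I$. Let $\tilde X\sim\nu$ be independent of everything else. Denote the laws of $(W+r(X),X)$, $(W+r(\tilde X),\tilde X)$ and $(W,\tilde X)$ by $P_1$, $P_2$ and $P_3$.

We have $\mathrm{KL}(P_1\|P_2)\le D$. For each $x$, condition on $r(x)$ and use the joint convexity of $\chi^2$ and Lemma 1(iii). This gives $\chi^2(P_2\|P_3)\le3\theta^4I$. Applying the inequality $E_{P_1}\phi\le\mathrm{KL}(P_1\|P_2)+\log E_{P_2}e^\phi$ to $\phi=\log(dP_2/dP_3)$, we obtain

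$$\mathrm{KL}(P_1\|P_3)\le2D+3\theta^4I. \tag{4.5}$$

Next, with $F=-p'/p$ and $\Psi$ as in (4.2),

$$-E\log p(W+r(X))-h(W)=E\Psi(V,r(X)).$$

By (4.2) and Pinsker's inequality, applied conditionally on $(V,r)$, replacing $X$ by $\tilde X$ changes the right side by at most $C\theta^2(DI)^{1/2}\le C\varepsilon$. Moreover,

$$E\Psi(V,r(\tilde X))=\int\!\!\int_0^1E[r(x)\{F(W+yr(x))-F(W)\}]\,dy\,\nu(dx)+E\Big\{F(W)\int r\,d\nu\Big\}.$$

The last term is at most $2/n$ in absolute value. In the first, condition on $r(x)$ and use the Cauchy–Schwarz inequality with the $\chi^2$ bound of Lemma 1(iii). Its absolute value is then at most $2\theta^4I$.

Thus $-E\log p(W+r(X))$ is within $C\varepsilon$ of $h(W)$. It exceeds $H(W+r(X);\ell)$ by a relative entropy lying between $0$ and $\mathrm{KL}(P_1\|P_3)$. This proves (4.3).

For (4.4), put $U=W+r(X)+u(X)$. Let $q(y,x)$ be the density of $(U,X)$ with respect to $dy\,\nu(dx)$, and let $\bar q$ be its conditional $\nu$-mean given $\ell$. Translation invariance and (4.3) for the identity label give

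$$H(U;\ell)=H(U;\mathrm{id})+\mathrm{KL}(q\|\bar q)\ge h(W)+\mathrm{KL}(q\|\bar q)-C\varepsilon. \tag{4.6}$$

With $\psi=p^{1/2}$, consider the following four elements of $L^2(dy\,d\nu)$:

$$\bar q^{1/2},\qquad q^{1/2},\qquad\psi(y-u(x)),\qquad\psi(y)-u(x)\psi'(y).$$

Relative entropy dominates squared Hellinger distance. Hence the squared distances between consecutive elements are at most $\mathrm{KL}(q\|\bar q)$, then $C\varepsilon$ by (4.5), and then $\theta^4\|\psi''\|_2^2/4\le\varepsilon$.

The function $u\psi'$ is orthogonal to all functions of $(y,\ell(x))$. So the squared distance between the first and last elements is at least $v\|\psi'\|_2^2=vJ_V(2)/4$. It follows that

$$\mathrm{KL}(q\|\bar q)\ge vJ_V(2)/8-C\varepsilon\ge h(V[2+v/4])-h(W)-C\varepsilon.$$

Together with (4.6), this proves (4.4). $\square$

Fisher information can fall abruptly as the noise level increases. We handle this by geometric averaging over levels. Put

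$$\langle\phi\rangle=\sum_{a=1}^M2^{a-M}\phi(a).$$

The weights sum to less than 2, and $\phi(M)\le\langle\phi\rangle$ if $\phi\ge0$. If $0\le\phi\le n$, shifting the index gives $\langle\phi\rangle\le2\langle\phi(\cdot+1)\rangle+2$, and therefore

$$\langle\phi\rangle\le8\langle\phi(\cdot+3)\rangle+14. \tag{4.7}$$

Say that $(V,r)$ *explains* $(Y,X)$ *with defect* $D$ if $r$ is a remainder, every coordinate of $Y-V-r(X)$ is at most $2/n$ in absolute value, and $D=D(X\mid V,r)<\infty$.

**Lemma 3.** *If $(V,r)$ explains $(Y,X)$ with defect $D$, then*

$$\langle J_V\rangle\le C(\langle J_{Y|X}\rangle+D+1),\qquad\langle J_{Y|X}\rangle\le C(\langle J_V\rangle+D+1). \tag{4.8}$$

*Furthermore, there is a function $\Delta\ge0$ with*

$$\langle\Delta\rangle\le C(\theta^3\langle J_{Y|X}\rangle+D+1) \tag{4.9}$$

*such that, for $a\ge1$, $b\ge a+2$, every label $\ell$ and every fluctuation $u$ for $\ell$,*

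$$|h(Y[b]\mid\ell(X))-h(V[b])|\le\Delta(a), \tag{4.10}$$

$$h(Y[b]+u(X)\mid\ell(X))\ge h(V[b+v/4])-\Delta(a). \tag{4.11}$$

**Proof.** For $S\subset\{1,\dots,k\}$, let $V^S$ be obtained from $V$ by adding $r(X_i)$ to the coordinates $i\in S$. Let $S_q$ contain each index independently with probability $q$. Every set function $\Phi$ satisfies

$$E\Phi(S_p)-\Phi(\emptyset)=\int_0^p\sum_iE\{\Phi(S_q\cup i)-\Phi(S_q\setminus i)\}\,dq. \tag{4.12}$$

Put $J^*(a)=\sup_qEJ_{V^{S_q}|X_{S_q}}(a)$, where the expectation is over $S_q$, and take

$$\Phi(S)=h(V^S[b]\mid\ell(X_S))-\mathrm{KL}\big(\mathcal L(\ell(X_S))\,\|\,(\nu\ell^{-1})^S\big).$$

The last term lies in $[0,D]$.

For $i\notin S$, apply (4.3) to $V_i[b-2]$, conditionally on $\ell(X_S)$ and on the other coordinates of $V^S[b]$. By the chain rule for entropy,

$$|\Phi(S\cup i)-\Phi(S)|\le C\{D(X_i\mid V,r,X_S)+\theta^4I_i(S)+1/n\}, \tag{4.13}$$

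where $I_i(S)$ is the $i$th term of $\int J_{V^S|X_S,r(x)}(a+1)\,\nu(dx)$. To obtain this form of the bound, we enlarged the conditioning and reduced the added noise, which can only increase the quantities in Lemma 2.

By (4.12) for the set function $D(X_S\mid V,r)$,

$$\int_0^1\sum_iE\,D(X_i\mid V,r,X_{S_q\setminus i})\,dq=D.$$

Since $r(x)$ takes at most $n$ values, Lemma 1(i) gives

$$\sum_iEI_i(S_q\setminus i)=\frac1{1-q}E\sum_{i\notin S_q}I_i(S_q)\le\frac{J^*(a)+2\log n}{1-q}.$$

The left side is also at most $n$. Its integral over $q\in[0,1]$ is therefore at most $1+\{J^*(a)+2\log n\}\log n$. Define

$$\Delta(a)=C\{\theta^3J^*(a)+D+1\}$$

with $C$ large. Then (4.12) and (4.13) yield

$$|Eh(V^{S_p}[b]\mid\ell(X_{S_p}))-h(V[b])|\le\Delta(a)-4,\qquad0\le p\le1. \tag{4.14}$$

Taking $p=1$ and using Lemma 1(ii) gives (4.10).

For (4.11), replace $V^S[b]$ in $\Phi$ by the vector with coordinates $V_i[b]+r(X_i)+u(X_i)$ for $i\in S$ and $V_i[b+v/4]$ for $i\notin S$. By (4.4), the increments are at least minus the right side of (4.13). The same $I_i(S)$ can be used because $u(X_S)$ is known once $X_S$ is given. The preceding summation now proves (4.11).

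Finally, use (4.14) and (4.10) with the identity label at $b=a+2$ and $b=a+3$, and take differences. By (4.1),

$$\begin{aligned}J^*(a+3)&\le J_V(a)+4\Delta(a),\\ J_V(a+3)&\le J_{Y|X}(a)+4\Delta(a),\\ J_{Y|X}(a+3)&\le J_V(a)+4\Delta(a).\end{aligned}$$

Average the first inequality, apply (4.7), and absorb the term $C\theta^3\langle J^*\rangle$. This gives $\langle J^*\rangle\le C(\langle J_V\rangle+D+1)$, and so $\langle\Delta\rangle\le C(\theta^3\langle J_V\rangle+D+1)$. Treating the other two inequalities in the same way gives (4.8), and then (4.9). $\square$

**Lemma 4.** *Let $u$ be a fluctuation for $\ell$ with $v\ge c\theta^2$, and let $\phi$ be a bounded non-random function such that $\phi-u$ is a function of $\ell$. Suppose that $(V,r)$ explains $(Y,X)$ with defect $D$, and that $(V',r')$ explains $(Y+\phi(X),X)$ with defect $D'$. Then*

$$J_{Y|X}(M)\le C\theta^{-2}(D+D'+1).$$

**Proof.** Put $Y'=Y+\phi(X)$ and $b=a+2$. Let $\Delta=\Delta(a)$ and $\Delta'=\Delta'(a)$ come from the two applications of Lemma 3. By (4.11), (4.10) and translation invariance,

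$$\begin{aligned}h(V[b+v/4])&\le h(Y'[b]\mid\ell(X))+\Delta\\&\le h(Y'[b]\mid X)+\Delta+2\Delta'\\&=h(Y[b]\mid X)+\Delta+2\Delta'\\&\le h(V[b])+2\Delta+2\Delta'.\end{aligned}$$

Hence $vJ_V(a+3)\le16(\Delta+\Delta')$. Since $J_{Y'|X}=J_{Y|X}$, relations (4.7)–(4.9) imply

$$\langle J_{Y|X}\rangle\le C\theta\langle J_{Y|X}\rangle+C\theta^{-2}(D+D'+1).$$

The first term on the right can be absorbed for large $n$. $\square$

We return to the model (1.1). Let $\tilde Y$ be the vector of responses rounded to multiples of $\omega=n^{-2-1/\gamma}$.

**Lemma 5.** *Let each of the random pairs $(g,\epsilon)$ and $(g',\epsilon')$ be, separately, independent of $X\sim\mu^n$, where $g$ and $g'$ take finitely many values in $\mathcal G_\sigma$. Suppose that both pairs produce the same $\tilde Y$ almost surely. Let $\max(\sigma\log^3n,n^{-1/\gamma})\le t\le1$, and let $F$ be an event of probability at least $n^{-6}$ on which $\epsilon$ is bounded and $\|g-g'\|_*>t/2$. Then*

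$$\kappa(\mathcal L(\epsilon\mid F),t)\le Ct^{-\gamma}(\log n)^{4+3\gamma}.$$

**Proof.** We work conditionally on $F$, where $\epsilon'$ is bounded too. The conditioned law has relative entropy at most $6\log n$ with respect to the original one. So, with reference measure $\mu$,

$$D(X\mid g,\epsilon)\le6\log n,\qquad D(X\mid g',\epsilon')\le6\log n. \tag{4.15}$$

*Step 1: approximation.* Put $\tau=t/(2M)^{1/2}$, so that $\omega\le\tau/n$. Partition $[0,1]^d$ into $m\asymp(t^{-1}\log^3n)^\gamma$ equal cubes, called cells. On each cell take the Taylor polynomial of a member of $\mathcal G$ within $\sigma$ of $g$, and round its coefficients to multiples of $\omega$. Adjust its constant term on the same grid so that the resulting piecewise polynomial $\bar g$ has $\mu$-average within $\omega$ of that of $g$ on the cell. Then

$$\sup|g-\bar g|\le Ct/\log^3n\le\tau\theta^2/2,$$

and there are at most $n^C$ possible polynomials on each cell.

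Let $r$ be $(g-\bar g)/\tau$, rounded to multiples of $1/n$. It is a remainder whenever $\nu$ is $\mu$ conditioned on a union of cells. Define $\bar g'$ and $r'$ in the same way, and put $\phi=(\bar g-\bar g')/\tau$. The oscillation of $\phi$ is at least 1, and $\phi$ is within $2\theta^2$ of a continuous function.

*Step 2: locating the ambiguity.* We claim that there are a union $B$ of one or two cells and a finite label on $B$ such that $u=\phi-E_\mu(\phi\mid\ell)$ satisfies $|u|\le\theta$ on $B$ and $\int_Bu^2\,d\mu\ge c\theta^2\mu(B)$. Put $w=\theta/10$.

Suppose first that $\phi$ has oscillation $R\ge w$ on some cell $B$, and take $\ell=\lfloor\phi/\theta\rfloor$. Rescale $B$ to the unit cube. By equivalence of norms on polynomials of bounded degree, some partial derivative of $\phi$ has absolute value between $cR$ and $CR$ on a subcube of side $c$. A segment of this subcube in the corresponding direction meets at most $CR/\theta$ label classes. In each class, the set where $|u|\le\lambda\theta$ has length at most $C\lambda\theta/R$. For a small constant $\lambda$, therefore, $|u|>\lambda\theta$ on at least half of the subcube. This proves the claim.

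Otherwise the oscillation is below $w$ on every cell, and the values of $\phi$ at the centres of adjacent cells differ by at most $2w+4\theta^2\le3w$. Following a chain of adjacent cells, we find two cells whose central values differ by an amount in $[3w,6w]$. On their union $B$ the oscillation is at most $\theta$, and the values on the two cells are at least $w$ apart. A constant label proves the claim.

*Step 3: every cell has little information.* Fix any cell $B'$. Let $Z$ record $B$ and the restrictions of $\bar g$ and $\bar g'$ to $B\cup B'$. It takes at most $n^C$ values. Let $A=\{i:X_i\in B\cup B'\}$, and condition on

$$\Xi=(Z,A,X_{A^c},\tilde Y_{A^c}).$$

Take $\nu=\mu(\cdot\mid B\cup B')$. Extend the label of Step 2 to $B'\setminus B$, using new classes given by $\lfloor\phi/\theta\rfloor$. Then $u=\phi-E_\nu(\phi\mid\ell)$ is a fluctuation with $v\ge c\theta^2$, and $\phi$, $\ell$ and $u$ are non-random on $B\cup B'$ given $\Xi$.

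Put $Y^\circ=\{\tilde Y-\bar g(X)\}_A/\tau$. The pair $(\epsilon_A/\tau,r)$ explains $(Y^\circ,X_A)$, and the pair $(\epsilon'_A/\tau,r')$ explains $(Y^\circ+\phi(X_A),X_A)$.

The vector $\tilde Y_{A^c}$ is determined by $(g,\epsilon,A,X_{A^c})$. By the chain rule and (4.15), the mean of the first defect is thus at most

$$D(X\mid g,\epsilon,Z)\le D(X\mid g,\epsilon)+C\log n\le C\log n,$$

where these quantities have reference measure $\mu$. The same holds for the second defect. Lemma 4, averaged over $\Xi$, now gives $J_{Y^\circ|X_A,\Xi}(M)\le C\log^3n$.

Enlarging the conditioning does not decrease any term of a Fisher information. Hence the indices with $X_i\in B'$ contribute at most $C\log^3n$ to $J_{\tilde Y/\tau\,|X}(M)$. Summing over $B'$,

$$J_{\tilde Y/\tau\,|X}(M)\le Cm\log^3n. \tag{4.16}$$

*Step 4: passing to the errors.* The function $\bar g$ takes at most $n^{Cm}$ values. By (4.16) and Lemma 1(i), the vector $Y^*=\{\tilde Y-\bar g(X)\}/\tau$ satisfies

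$$J_{Y^*|X,\bar g}(M+1)\le Cm\log^3n.$$

Take $\nu=\mu$ and $V=\epsilon/\tau$, and add the same normal noise of variance $M$ to $V$ and to $Y^*$. Conditionally on $\bar g$, the pair $(V[M],r)$ explains $(Y^*[M],X)$, with mean defect at most $6\log n$. The first inequality in (4.8) gives

$$J_V(2M)\le J_{V|\bar g}(2M)\le C\{J_{Y^*|X,\bar g}(M+1)+\log n\}\le Cm\log^3n.$$

Since $\kappa(\mathcal L(\epsilon\mid F),t)=2MJ_V(2M)$, the lemma follows. $\square$

**Proof of Theorem 1.** Because $\kappa\le n$, condition (2.1) implies $t\ge n^{-1/\gamma}$. In particular, $\sigma+\omega\le\delta_k/2$ for every $k$. We use rules based on $(X,\tilde Y)$ that choose $\hat g$ from a finite uniform $\omega$-net of $\mathcal G$, and $\hat\delta$ from the $\delta_k$ and $\infty$.

Consider a game in which nature chooses a type $K$, a function $g\in\mathcal G_\sigma$ and an error law. For $K=0$ the law is arbitrary, and the loss is $1\{\|\hat g-g\|_*>\hat\delta\}$. For $K=k\ge1$ the law belongs to $\mathcal P_k$, and the loss is $1\{\hat\delta>\delta_k\}-\eta_k$.

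All data laws are dominated by the product of $\mu^n$ and counting measure. The randomized rules therefore form a convex weak* compact set on which each risk is affine and continuous. For a separately continuous, separately affine function on a product of convex sets, one of them compact, the minimum and supremum can be interchanged (Sion 1958). So it suffices to find, for each finitely supported prior, a rule with Bayes risk at most $1/n$.

Fix such a prior, and for $k\ge1$ let $\pi_k=P(\epsilon\in\cdot\,,K=k)$. Call a non-zero measure $\pi\le\pi_k$ *bad* if its normalization is informative at no $t\le\delta_k$. By hypothesis, a bad measure has mass less than $\eta_kP(K=k)$.

Subtract from $\pi_k$, one after another, bad measures of mass at least $n^{-6}$, for as long as what remains dominates one. The process stops after finitely many steps. By convexity of $\kappa$, the total subtracted is zero or bad. Let $\pi_k^\circ$ be what remains. With an independent uniform variable $\xi$, put

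$$G_k=\{K=k,\ \xi\le(d\pi_k^\circ/d\pi_k)(\epsilon)\}.$$

Then

$$P(\{K=k\}\setminus G_k)\le\eta_kP(K=k). \tag{4.17}$$

Let $(K',g',\epsilon',\xi')$ be a conditionally independent copy of $(K,g,\epsilon,\xi)$ given $(X,\tilde Y)$. We claim that

$$P(G_k,\ \|g-g'\|_*>\delta_k/2)\le n^{-6}. \tag{4.18}$$

Otherwise this event has a subevent $F$ of probability at least $n^{-6}$ on which $\epsilon$ is bounded. By Lemma 5, for large $n$ the law $\mathcal L(\epsilon\mid F)$ is informative at no $t\le\delta_k$. Then $P(\epsilon\in\cdot\,,F)\le\pi_k^\circ$ is a bad measure of mass at least $n^{-6}$, a contradiction.

Now let $w_k=P(G_k\mid X,\tilde Y)$. Among the indices with $w_k\ge n^{-3}$, choose one with the smallest $\delta_k$, and set $\hat\delta=\delta_k$. Draw a function from the posterior law of $g$ conditioned on this $G_k$, and let $\hat g$ be a net element within $\sigma+\omega$ of it. If there is no such index, set $\hat\delta=\infty$ and choose $\hat g$ arbitr/arily.

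Conditioning on $G_k$ multiplies posterior probabilities by at most $n^3$. So (4.18), with the two copies exchanged, gives

$$P\{\|\hat g-g\|_*>\hat\delta\}\le n\cdot n^3\cdot n^{-6}=n^{-2}.$$

Also $P(G_k,\hat\delta>\delta_k)\le P(G_k,w_k<n^{-3})\le n^{-3}$. Together with (4.17), this bounds the Bayes risk by $2n^{-2}\le1/n$. $\square$

The lower bounds use two constructions.

First, for $\delta\le c$, two smooth bumps of opposite signs give a function $\phi$, supported in a cube of volume at most $C\delta^\gamma$, with $\int\phi\,d\mu=0$, $\|\phi\|_*=2\delta$ and $|\phi|\le4\delta$. We can place at least $c\delta^{-\gamma}$ such functions in disjoint cubes so that the sum of any subset of them belongs to $\frac12\mathcal G$.

Second, partition $[0,1]^d$ into cubes of side $n^{-3}$. Let $0\le\chi_j\le1$ be smooth, supported in the $j$th cube and equal to 1 except within $n^{-5}$ of its boundary, with derivatives of each order $l\le\lceil s\rceil$ bounded by $Cn^{5l}$. Put $\rho=\sum_j\xi_j\chi_j$, with independent standard normal $\xi_j$. With probability $1-O(1/n)$, all $|\xi_j|\le\log n$. With probability $1-O(1/n)$, the design points lie in different cubes, at places where the respective $\chi_j$ equals 1. Given such a design, $\rho(X)$ is a standard normal vector.

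**Proof of Theorem 2.** Let $\delta=c\min[1,\{t^2/\kappa(Q,t)\}^{1/(2+\gamma)}]$, and compare the random regression functions $t\rho$ and $\phi+t\rho$. Up to total variation $O(1/n)$, the responses are $\epsilon+tN$ and $\epsilon+tN+\phi(X)$.

Let $\mathcal J$ be the Fisher information matrix of $\epsilon+tN$. Given $X$, the squared Hellinger distance is at most $\phi(X)^{\mathsf T}\mathcal J\phi(X)/4$. The coordinates of $\phi(X)$ are independent and centred, so the mean of this bound is

$$\tfrac14\operatorname{tr}\mathcal J\int\phi^2\,d\mu\le C\delta^{2+\gamma}\kappa(Q,t)/t^2.$$

For small $c$ and large $n$, every test between the two hypotheses thus has average error at least $0.4$. When $|t\rho|\le\sigma$, both functions belong to $\mathcal G_\sigma$, and an estimate with loss below $\delta-\sigma$ identifies the hypothesis. This proves (2.4). The last assertion follows from the definition of $\mathcal P^\eta$. $\square$

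**Proof of Theorem 2\*.** Put $\delta=t(\log n)^{-3-2/\gamma}$. Let $g$ be the sum of a uniformly chosen subset of the disjoint bumps, so that its entropy is at least $c\delta^{-\gamma}$.

Apply Lemma 3 with $\nu=\mu$, $\tau=t/(M+2)^{1/2}$, $V=\epsilon/\tau$, $Y=\{\epsilon+g(X)\}/\tau$, and with $r$ the rounding of $g/\tau$. The defect is zero, and $\langle J_V\rangle\le2t^{-\gamma}$ by hypothesis. By (4.8) and (4.9), $\Delta(M)\le Ct^{-\gamma}$. Hence (4.10) gives

$$h(\epsilon+g(X)+tN\mid X)\le h(\epsilon+tN)+Ct^{-\gamma}.$$

Let $t_0=n^{-5s-7}$. The mutual information between $g$ and $(X,\epsilon+g(X)+t_0N)$ is at most

$$h(\epsilon+g(X)+tN\mid X)-h(\epsilon+t_0N)\le Ct^{-\gamma}+\int_{t_0}^t\kappa(Q,y)\frac{dy}y\le Ct^{-\gamma}\log n,$$

which is $o(\delta^{-\gamma})$ uniformly. By Fano's inequality, the probability of identifying $g$ tends to zero.

Up to total variation $O(1/n)$, these data are produced by the regression function $g+t_0\rho$ with errors $\epsilon$. When all $|\xi_j|\le\log n$, this function belongs to $\mathcal G$ and is within $\delta/2$ of $g$. Distinct values of $g$ are at least $2\delta$ apart in $\|\cdot\|_*$, so an estimate with loss below $\delta/2$ would identify $g$. The result follows. $\square$

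**Proof of Theorem 3.** Let $y>\gamma$ and $0<\beta<b(y)$. For each $\eta$ and large $n$ there is a $t\le n^{-\beta}$ such that $\kappa(Q,t)\ge t^{-\gamma}n^{\beta(y-\gamma)}$ on $\mathcal P_n^{\eta/2}$. Theorem 1, with the single triple $(\mathcal P_n,\eta/2,t)$ and $\sigma=t/\log^3n$, shows that $\beta$ is stably attainable. Thus $\beta^*\ge b(\gamma+)$.

Conversely, let $\beta$ be stably attainable and let $y<\gamma$. Given $\eta$, take the accuracy $\delta\le n^{-\beta}$ that corresponds to error probability $\eta/4$, and put $t=\delta/\log^4n$. For every $Q\in\mathcal P_n^\eta$, Theorem 2 forces

$$c\min[1,\{t^2/\kappa(Q,t)\}^{1/(2+\gamma)}]\le2\delta.$$

For large $n$, this gives $\kappa(Q,t)\ge ct^{-\gamma}(\log n)^{-8-4\gamma}\ge t^{-y}$. Hence $\beta\le b(y)$, and so $\beta^*\le b(\gamma-)$. $\square$
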